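\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\LMO}{LMO}

\title{Accelerated Frank--Wolfe on Strongly Convex Sets\\ in Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scieur, Mart\'inez-Rubio, Kerdreux, d'Aspremont and Pokutta proved that the Riemannian Frank--Wolfe algorithm reaches accuracy $\eps$ in $O(\kappa\log(1/\eps))$ iterations, where $\kappa=\max\{1,L/(\alpha c)\}$. Here the set satisfies the Riemannian scaling inequality with constant $\alpha$, and the objective is geodesically convex and $L$-smooth, with gradient norm at least $c$. We replace $\kappa$ by $\sqrt\kappa$, using the same linear oracle, on every such set that contains no pair of conjugate points. Our method makes $4\sqrt\kappa\log(1/\eps)$ oracle calls after an initial phase of $O(\sqrt\kappa\log 2\kappa)$ calls. The curvature of the manifold affects only the constant of the initial phase, and the leading term is optimal up to an absolute factor. Without a lower bound on the gradient, we obtain error $O(T^{-2})$ after $T$ calls, and $O(T^{-4})$ under quadratic growth around a boundary minimizer.
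\end{abstract}

{\setcounter{tocdepth}{1}\small\tableofcontents}

\section{Introduction}

The curvature of a feasible set governs how fast one can optimize over it with a linear oracle. On a general convex subset of Euclidean space, the Frank--Wolfe (FW) algorithm has error $O(1/T)$ after $T$ iterations. On a strongly convex set, it converges linearly if the gradient stays away from zero \cite{LP,DR}, and at rate $O(T^{-2})$ if the objective is strongly convex \cite{GH}.

Other methods make better use of the same oracle. Regularization by the squared gauge of the set gives the rate $O(T^{-2})$ for all smooth convex objectives \cite{ALLW,WA,Mol}. For strongly convex objectives, $T^{-2}$ is tight for FW with short steps \cite{Hal}, whereas the optimal rate was recently shown to be $T^{-4}$ \cite{Pok,GL}.

Less is known on manifolds. Weber and Sra \cite{WS} introduced the Riemannian FW (RFW) algorithm. They proved the rate $O(1/T)$, and a linear rate for strongly convex objectives with an interior minimizer. Scieur et al.\ \cite{SMKAP} defined strongly convex subsets of manifolds. Their main result \cite[Theorem 7.1]{SMKAP} is that, under the \emph{Riemannian scaling inequality} with constant $\alpha$ and the bound $\norm{\nabla f}\ge c>0$ on the set, RFW satisfies
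\begin{equation}\label{eq:old}
f(x_{t+1})-f^*\le\Big(1-\frac1{2\kappa}\Big)(f(x_t)-f^*),\qquad \kappa:=\max\Big\{1,\frac{L}{\alpha c}\Big\}.
\end{equation}
Accelerated Riemannian methods exist \cite{ZS,AS,KY,MR,MP}, but they are unconstrained or rely on projection-type steps. Their rates must depend on the geometry \cite{HM,CB}.

\textbf{Motivation.} We ask whether \eqref{eq:old} can be accelerated with the linear oracle of RFW. We know of no such result on a curved manifold, and there are three obstacles. The linear functions available to the oracle change with the base point, so gradients cannot simply be added. The image of the set in a tangent space need not be convex, so averages may be infeasible. Finally, an average of large gradients may vanish, and the curvature of the set then gives no stability.

\textbf{Contributions.} We overcome these obstacles and accelerate \eqref{eq:old} globally.
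\begin{enumerate}
\item In Section~\ref{sec:geo}, we show that the scaling inequality makes the image of the set in each tangent space convex near the origin, with quadratic support inequalities there.
\item In Section~\ref{sec:fw}, we prove the main result, Theorem~\ref{thm:main}. Accuracy $\eps$ is reached within
\[
\Xi\sqrt\kappa\log(2\kappa)+4\sqrt\kappa\,\log_+\frac{c}{\alpha\eps}
\]
oracle calls, where $\Xi$ depends only on the set and on $\alpha$. There is no initial stretch of order $\kappa$, and the gradient bound is needed only at the minimizer.
\item The same theorem covers $c=0$, where \eqref{eq:old} gives nothing. The error is $O(T^{-2})$ in general, and at most $\Xi\,(L/\mu)\,L/(\alpha^2T^4)$ under $\mu$-quadratic growth around a boundary minimizer. The Euclidean bound of \cite{Pok} has the factor $(L/\mu)^{3/2}$ in place of $L/\mu$, although it also covers interior minimizers and uses fewer gradients.
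\item In Section~\ref{sec:lower}, a classical construction shows that the term $4\sqrt\kappa\log(1/\eps)$ is optimal for deterministic methods up to an absolute factor.
\end{enumerate}

We add one geometric hypothesis to those of \cite{SMKAP}: the set contains no conjugate pair. It always holds on Cartan--Hadamard manifolds. It also holds when the sectional curvature is at most $K>0$ and the diameter is below $\pi/\sqrt K$.

Several ingredients are borrowed. Our step follows accelerated dual averaging \cite{Nes05,Tse}, with the gauge regularizer of \cite{ALLW}. Charging a change of tangent space to a potential function is an idea of \cite{ZS,AS,KY}, and a reduction to small balls appears in \cite{MR}. Our additions are the transport of the dual vector through the last oracle answer, the feasibility of tangent-space averages, and a potential that cancels the bias of the regularizer.

\section{Preliminaries and Notations}

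Throughout, $\M$ is a complete connected Riemannian manifold of dimension at least two. We write $d$ for the Riemannian distance, $B(x,R)$ for closed balls, and $\log_+=\max\{\log,0\}$.

\subsection{Sets in Riemannian Manifolds}

\begin{assumption}[Feasible Set]\label{ass:set}
The set $\cC\subset\M$ is compact and has nonempty interior. Any two of its points are joined by exactly one geodesic contained in $\cC$. This geodesic is minimizing, and its endpoints are not conjugate along it.
\end{assumption}

For $y,u\in\cC$, let $\Log_yu$ be the initial velocity of this geodesic, parametrized on $[0,1]$. Thus $\Log_y\cC$ consists of the $\xi$ with $\Exp_y(t\xi)\in\cC$ for all $t\in[0,1]$. On the compact set of such pairs $(y,\xi)$, the map $(y,\xi)\mapsto(y,\Exp_y\xi)$ is injective and has invertible differential. Hence $\Log$ extends smoothly to a neighborhood of $\cC\times\cC$.

\begin{definition}[Riemannian Scaling Inequality {\cite[Definition 3.5]{SMKAP}}]
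The set $\cC$ satisfies the scaling inequality with constant $\alpha>0$ if, for all $y\in\cC$, all $w\in T_y\M$, and every maximizer $v$ of $\ip{w}{\Log_y\cdot}$ over $\cC$,
\begin{equation}\label{eq:SI}\tag{SI}
\ip{w}{\Log_yv}\ge\alpha\norm w\,d(y,v)^2.
\end{equation}
\end{definition}

Riemannian strongly convex sets satisfy \eqref{eq:SI} \cite[Proposition 4.1]{SMKAP}. Taking $v$ farthest from $y$ and $w=\Log_yv$ shows that \eqref{eq:SI} forces $\operatorname{diam}\cC\le1/\alpha$.

\paragraph*{Normal vectors} A vector $\nu\in T_v\M$ is \emph{normal} at $v\in\cC$ if $\ip{\nu}{\Log_vu}\le0$ for all $u\in\cC$. Nonzero normals exist exactly at boundary points. To obtain one, take points $q_j\notin\cC$ tending to $v$, with nearest points $v_j\in\cC$. The unit direction from $v_j$ to $q_j$ is normal at $v_j$ by the first variation formula, and we pass to a subsequential limit.

\subsection{Functions and Oracles}

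The objective $f$ is geodesically convex and $L$-smooth on $\cC$, with $L>0$. That is,
\begin{equation}\label{eq:smooth}
0\le f(u)-f(y)-\ip{\nabla f(y)}{\Log_yu}\le\tfrac L2d(y,u)^2\qquad(y,u\in\cC).
\end{equation}
We fix a minimizer $x^*$ over $\cC$ and write $f^*=f(x^*)$.

The first-order oracle returns $f(y)$ and $\nabla f(y)$. The linear oracle $\LMO(y,w)$ returns any maximizer of $\ip{w}{\Log_y\cdot}$ over $\cC$. Both are queried only at points $y\in\cC$. We count calls to these two oracles, and not computations that involve $\M$ alone. The latter are $\Exp$, $\Log$, their differentials, and the explicit convex problem of Lemma~\ref{lem:ball} on a small known ball.

\subsection{Distortion of Normal Charts}

For $y,v,u\in\cC$, let $A_{y,v}:T_v\M\to T_y\M$ be the differential of $\Log_y$ at $v$, and set
\[
D_y(v,u):=A_{y,v}^{-1}(\Log_yu-\Log_yv)\in T_v\M .
\]
This is the displacement from $v$ to $u$ as seen in the chart at $y$. Note that $D_v(v,u)=\Log_vu$.

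\begin{definition}[Distortion Constant]
A number $G\ge4$ is a distortion constant of $(\cC,\alpha)$ if $\cC$ contains a ball $B(p,1/(\alpha G))$ and, for all $u,v\in\cC$ and all $y,y'\in\cC\cap B(v,1/(\alpha G))$,
\begin{align}
\max\{\norm{A_{y,v}},\norm{A_{y,v}^{-1}}\}&\le1+G\alpha\,d(y,v),\label{eq:G1}\tag{G1}\\
\norm{D_y(v,u)-D_{y'}(v,u)}&\le G\alpha^2\,d(y,y')\,d(v,u)^2.\label{eq:G2}\tag{G2}
\end{align}
\end{definition}

Under Assumption~\ref{ass:set}, every sufficiently large $G$ qualifies. Indeed, \eqref{eq:G1} follows from smoothness and $A_{v,v}=I$. At $u=v$, the map $u\mapsto D_y(v,u)$ has value $0$ and differential $I$ for every $y$. Its derivative in $y$ is therefore at most a constant times $d(v,u)^2$. Integrating along the geodesic from $y$ to $y'$ gives \eqref{eq:G2}.

\textbf{Example: Spheres and hyperbolic spaces.} Any four points lie in a totally geodesic submanifold of dimension at most three. So $G$ can be bounded in terms of $\alpha$, the curvature, and the diameter and inradius of $\cC$, independently of the dimension.

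\paragraph*{Normalization} Multiplying distances by $\alpha$ preserves $G$ and turns $(\alpha,L,c,\mu)$ into $(1,L/\alpha^2,c/\alpha,\mu/\alpha^2)$. Except in the statement of Theorem~\ref{thm:main} and in Section~\ref{sec:lower}, we assume \eqref{eq:SI} with $\alpha=1$. In particular, $\operatorname{diam}\cC\le1$. We put
\[
r:=\frac1{10G},\qquad \rho:=\frac{r^2}{2G},\qquad K_y:=\operatorname{conv}(\Log_y\cC).
\]

\section{Geometry of Sets under the Riemannian Scaling Inequality}\label{sec:geo}

The scaling inequality compares an oracle answer with the base point only. We first extend the comparison to all points of the set, in analogy with the supporting balls of Euclidean strongly convex sets \cite{Vial}.

\begin{proposition}[Scaling Inequality implies Quadratic Support]\label{prop:ext}
If $\nu$ is normal at $v$, then $-\ip{\nu}{\Log_vu}\ge\norm\nu\,d(u,v)^2$ for all $u\in\cC$.
\end{proposition}

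\begin{proof}
Let $\norm\nu=1$ and let $e\perp\nu$ be a unit vector. For $t\in[0,\pi]$, set $w(t)=\nu\cos t+e\sin t$ and $\sigma(t)=\max_{u\in\cC}\ip{w(t)}{\Log_vu}$. The function $\sigma$ is Lipschitz, takes values in $[0,1]$, and vanishes at $0$.

At a point of differentiability, a maximizer $V\in\Log_v\cC$ satisfies $\sigma=\ip wV$ and $\sigma'=\ip{w'}V$. By \eqref{eq:SI}, $\sigma^2+\sigma'^2\le\norm V^2\le\sigma$. So the continuous function $\arcsin\sqrt\sigma$ is locally $\frac12$-Lipschitz on $\{0<\sigma<1\}$, which gives $\sigma(t)\le\sin^2(t/2)$.

For $U=\Log_vu$, we deduce $\ip{w(t)}{U+\nu/2}\le\sin^2(t/2)+\frac12\cos t=\frac12$. Every unit vector is of the form $w(t)$ for some $e$ and $t$. Thus $\norm{U+\nu/2}\le\frac12$, and squaring gives the claim.
\end{proof}

\begin{proposition}[Quadratic Support in Nearby Charts]\label{prop:sup}
Let $y,v\in\cC$ with $d(y,v)\le r$, and let $w\in T_y\M$. Suppose that $\nu=A_{y,v}^\top w$ is normal at $v$, which holds whenever $v=\LMO(y,w)$. Then, for all $u\in\cC$,
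\[
\ip{w}{\Log_yv-\Log_yu}\ge\tfrac12\norm w\max\big\{d(u,v)^2,\ \norm{\Log_yv-\Log_yu}^2\big\}.
\]
\end{proposition}

\begin{proof}
If $v=\LMO(y,w)$, normality is the first-order optimality condition along geodesics leaving $v$. By \eqref{eq:G2} with $y'=v$, we have $\norm{D_y(v,u)-\Log_vu}\le0.1\,d(u,v)^2$. The left-hand side of the claim equals $-\ip{\nu}{D_y(v,u)}$, so it is at least $0.9\norm\nu d(u,v)^2$ by Proposition~\ref{prop:ext}. By \eqref{eq:G1}, $\norm\nu\ge\norm w/1.1$ and $\norm{\Log_yv-\Log_yu}\le1.1^2d(u,v)$. Finally, $0.9/1.1^5>1/2$.
\end{proof}

The set $\Log_y\cC$ may be nonconvex. The next result shows that it agrees with its convex hull near the origin, which will keep our iterates feasible.

\begin{proposition}[Local Convexity and Inner Ball]\label{prop:conv}
Let $y\in\cC$.
\begin{enumerate}
\item[(a)] If $m\in K_y$ and $\norm m<r$, then $m\in\Log_y\cC$.
\item[(b)] $K_y$ contains the ball of radius $\rho$ around $\Log_yp$.
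\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose first that $y$ is an interior point and that $m\notin\Log_y\cC$. The geodesic $t\mapsto\Exp_y(tm)$ first meets $\partial\cC$ at a time $t\in(0,1)$, in a point $v$. Take a nonzero normal $\nu$ at $v$ and $w=A_{y,v}^{-\top}\nu$. Proposition~\ref{prop:sup} with $u=y$ gives $\ip w{tm}>0$. It also shows that $tm$ maximizes $\ip w\cdot$ over $K_y$, so $\ip wm\le t\ip wm$. This is a contradiction.

For general $y$, write $m=\sum_i\lambda_i\Log_yq_i$ as a convex combination. The points $y_t=\Exp_y(t\Log_yp)$, $0<t\le1$, are interior, because $\Exp_y(t\Log_y\cdot)$ is a local diffeomorphism at $p$. Apply the first case to $\sum_i\lambda_i\Log_{y_t}q_i$ and let $t\to0$.

(b) Let $\norm w=1$, $v=\LMO(y,w)$, $V=\Log_yv$ and $P=\Log_yp$. We must show $\ip w{V-P}\ge\rho$. Since $v\in\partial\cC$, we have $d(p,v)\ge1/G$. If $d(y,v)\le r$, Proposition~\ref{prop:sup} gives $\ip w{V-P}\ge1/(2G^2)\ge\rho$. Otherwise, $\ip wV\ge r^2$ by \eqref{eq:SI}. The geodesic from $y$ to $p$ extends inside $B(p,1/G)$, so $(1+1/G)P\in\Log_y\cC$. Hence $\ip w{V-P}\ge\ip wV/(G+1)\ge\rho$.
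\end{proof}

\begin{lemma}[Averages in Two Charts]\label{lem:avg}
Let $y,u,q_i\in\cC$ with $d(y,u)\le r$. Let $m=\sum_i\lambda_i\Log_yq_i$ be a convex combination with $\norm m<r$, and let $z=\Exp_ym$. Then
\[
\Big\|\Log_uz-\sum_i\lambda_i\Log_uq_i\Big\|\le5G\,d(y,u)\sum_i\lambda_i\,d(y,q_i)^2 .
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:conv}(a), $z\in\cC$ and $\sum_i\lambda_iD_y(z,q_i)=0$. The left-hand side is therefore the norm of $A_{u,z}\sum_i\lambda_i(D_u(z,q_i)-D_y(z,q_i))$. By \eqref{eq:G1} and \eqref{eq:G2}, it is at most $1.2\,G\,d(y,u)\sum_i\lambda_id(z,q_i)^2$. Conclude with $d(z,q_i)^2\le2\norm m^2+2d(y,q_i)^2$ and $\norm m^2\le\sum_i\lambda_id(y,q_i)^2$.
\end{proof}

\begin{remark}[Finding an Interior Point]\label{rem:p}
As in the Euclidean case \cite[Lemma 2.3]{Pok}, two oracle calls provide a substitute for $p$. For $y\in\cC$ and $w\ne0$, one of the points $\LMO(y,\pm w)$ is at distance at least $\rho$ from $y$, by Proposition~\ref{prop:conv}(b). Let $p'$ be the midpoint of this chord, and let $\pm U$ be the images of its ends under $\Log_{p'}$. Suppose $v\in\partial\cC$ and $V=\Log_{p'}v$ has norm at most $r$. Adding the inequalities of Proposition~\ref{prop:sup} for the two ends gives $2\norm V\ge\norm U^2$. Thus $B(p',\rho^2/8)\subset\cC$. After replacing $G$ by a fixed power, we may assume that $p$ is known.
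\end{remark}

\section{Accelerated Frank--Wolfe under the Riemannian Scaling Inequality}\label{sec:fw}

\begin{theorem}[Accelerated RFW]\label{thm:main}
Let $\cC$ satisfy Assumption~\ref{ass:set} and \eqref{eq:SI} with constant $\alpha$. Let $G$ be a distortion constant, and let $f$ satisfy \eqref{eq:smooth}. There is an absolute constant $C_0$ such that the following holds with $\Xi=G^{C_0}$. In each case below, a deterministic method, given a point of $\cC$ and the parameters in the bound, returns $x\in\cC$ with $f(x)-f^*\le\eps$ after at most $T$ calls to each oracle.
\begin{enumerate}
\item[(i)] With no further assumption,
\[
T=\Xi\Big(1+\sqrt{\frac{L}{\alpha^2\eps}}\Big).
\]
\item[(ii)] If $\norm{\nabla f(x^*)}\ge c>0$ and $\kappa=\max\{1,L/(\alpha c)\}$, then
\[
T=\Xi\sqrt\kappa\log(2\kappa)+4\sqrt\kappa\,\log_+\frac{c}{\alpha\eps}.
\]
\item[(iii)] If $x^*\in\partial\cC$ and $f-f^*\ge\frac\mu2d(\cdot,x^*)^2$ on $\cC$, with $0<\mu\le L$, then
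\[
T=\Xi\Big(1+\Big(\frac{L^2}{\alpha^2\mu\eps}\Big)^{1/4}\Big).
\]
\end{enumerate}
\end{theorem}

The method repeats one step with three choices of parameters. A global phase proves (i). A boundary phase proves (iii) and gives a linear rate with a geometric constant. A final phase removes that constant and proves (ii).

\paragraph*{Constants} We set $\eta=G^{-N}$ and $\beta=\eta^3$, where $N$ is a large absolute constant. The symbol $O(t)$ denotes a quantity of size at most $G^Ct$, with $C$ absolute and \emph{independent of $N$}. Thus any term $O(\eta\log(1/\eta))$ is as small as needed, and we use this finitely many times. The symbol $\Xi$ denotes a power of $G$ whose exponent may depend on $N$ and may change between occurrences.

\subsection{One Accelerated Step}

A \emph{state} is a tuple $S=(x,y,w,v,\tau)$ with $x,y\in\cC$, $w\in T_y\M$, $v=\LMO(y,w)$ and $\tau\ge0$. We attach to it
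\[
b(u):=\ip w{\Log_yv-\Log_yu}\ge0,\qquad s:=\max\{0,1-b(p)/\tau\}\quad(s:=0\text{ if }\tau=0),
\]
the number $a:=d(x,v)+s$, and the potential
\[
H(u):=f(x)-f(u)+b(u)+\tfrac\tau2s^2 .
\]
The vector $w$ is an average of negative gradients. When it becomes small, the weight $s$ shifts the target from $v$ toward $p$. Quantities attached to the next state carry a superscript $+$.

\begin{algorithm}[h]
\caption{One step of accelerated RFW}\label{alg}
\begin{algorithmic}[1]
\Require a state $(x,y,w,v,\tau)$, a step size $\theta\in(0,\frac12]$, and $\bar\tau\ge0$
\State $y^+\gets\Exp_x\big(\theta[(1-s)\Log_xv+s\Log_xp]\big)$
\State $\hat w\gets\lambda A_{y^+,v}^{-\top}A_{y,v}^\top w$, where $\lambda>0$ solves $\ip{\hat w}{\Log_{y^+}v-\Log_{y^+}p}=b(p)$
\Statex (take $\lambda=1$ if this equation does not determine a positive number)
\State $w^+\gets(1-\theta)\hat w-\theta\nabla f(y^+)$, \quad $v^+\gets\LMO(y^+,w^+)$, \quad $\tau^+\gets(1-\theta)\tau+\theta\bar\tau$
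\State $x^+\gets\Exp_{y^+}m$, where $m=(1-\theta)\Log_{y^+}x+\theta[(1-s^+)\Log_{y^+}v^++s^+\Log_{y^+}p]$
\end{algorithmic}
\end{algorithm}

Line 2 moves $w$ so that the induced normal direction at $v$ is unchanged. The error of this move is quadratic in the distance to $v$, and the curvature of the set can absorb it.

The tangent vectors in lines 1 and 4 have norms at most $\theta$ and $2\theta$. So, for $\theta\le\beta$, Proposition~\ref{prop:conv}(a) gives $y^+,x^+\in\cC$ from \emph{every} state.

\begin{definition}[Close State]
For $0<\delta\le\eta$ and a step size $\theta$, a state is $\delta$-close to $u\in\cC$ if
\[
w\ne0,\qquad d(v,u)+s\le5\delta,\qquad d(x,u)\le6\delta,\qquad d(x,y)\le40\theta\delta .
\]
\end{definition}

Below, $X,V,V^+,P,U$ are the images of $x,v,v^+,p,u$ under $\Log_{y^+}$. We write $g=\nabla f(y^+)$ and $\hat b(z)=\ip{\hat w}{V-\Log_{y^+}z}$.

\begin{lemma}[Transport]\label{lem:tr}
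Let $S$ be $\delta$-close to $u$. Then $y^+\in\cC$, $d(x,y^+)\le\theta a\le11\theta\delta$ and $d(y^+,u)\le12\delta$. Moreover, $\lambda=1+O(\theta\delta)$, $\hat b(p)=b(p)$, and for all $z\in\cC$,
\[
\hat b(z)=(1+O(\theta\delta))\,b(z),\qquad \hat b(z)\ge\tfrac12\norm{\hat w}\,\norm{V-\Log_{y^+}z}^2 .
\]
\end{lemma}

\begin{proof}
The first claims follow from $a\le11\delta<r$, Proposition~\ref{prop:conv}(a) and the triangle inequality. In particular, $d(y,y^+)\le51\theta\delta$, and both $y$ and $y^+$ are within distance $r$ of $v$.

Let $\nu=A_{y,v}^\top w$. Then $b(z)=-\ip\nu{D_y(v,z)}$ and $\hat b(z)/\lambda=-\ip\nu{D_{y^+}(v,z)}$. By \eqref{eq:G2}, these differ by $O(\theta\delta)\norm w\,d(v,z)^2$, which is $O(\theta\delta)\,b(z)$ by Proposition~\ref{prop:sup}. Since $b(p)>0$, the case $z=p$ shows that line 2 determines $\lambda=1+O(\theta\delta)$. The last inequality is Proposition~\ref{prop:sup} at $y^+$, because $A_{y^+,v}^\top\hat w=\lambda\nu$ is normal at $v$.
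\end{proof}

\begin{lemma}[Descent]\label{lem:desc}
Let $S$ be $\delta$-close to $u$, and assume one of the following:
\begin{enumerate}
\item[(A)] $\tau>0$, $\theta\le\beta$ and $32L\theta^2\le\tau$;
\item[(B)] $\tau=\bar\tau=0$, $2L\theta^2\le\norm{\hat w}$ and $\theta\norm{V^+-V}<r$.
\end{enumerate}
Then $x^+\in\cC$ and
\begin{equation}\label{eq:desc}
H^+(u)\le(1-\theta)H(u)+O(\theta\delta)\,b(u)+\theta\bar\tau s^++\tau\theta^2a^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $Z=(1-s)V+sP$, $Z^+=(1-s^+)V^++s^+P$ and $e=(1-\theta)X+\theta Z$. Then $m=e+\theta(Z^+-Z)$. In case (B), $s=s^+=0$ and $y^+$ lies on the geodesic from $x$ to $v$, so $e=0$. In both cases $\norm m<r$, hence $x^+\in\cC$ and $m=\Log_{y^+}x^+$. By \eqref{eq:smooth},
\begin{equation}\label{eq:primal}
f(x^+)\le f(y^+)+\ip gm+\tfrac L2\norm m^2\le(1-\theta)f(x)+\theta f(u)+\theta\ip g{Z^+-U}+\tfrac L2\norm m^2 .
\end{equation}

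Let $\psi(t)=t-t^2/2$. Since $s\,\hat b(p)=\tau s(1-s)$, and likewise for the new state,
\[
\hat b(u)+\tfrac\tau2s^2=\ip{\hat w}{Z-U}+\tau\psi(s),\qquad
b^+(u)+\tfrac{\tau^+}2(s^+)^2=\ip{w^+}{Z^+-U}+\tau^+\psi(s^+).
\]
Define $\Delta=\ip{\hat w}{Z-Z^+}+\tau\psi(s)-\tau\psi(s^+)$. Substituting line 3 gives
\[
b^+(u)+\tfrac{\tau^+}2(s^+)^2=(1-\theta)\big(\hat b(u)+\tfrac\tau2s^2-\Delta\big)-\theta\ip g{Z^+-U}+\theta\bar\tau\psi(s^+).
\]
We add this to \eqref{eq:primal}. The gradient terms cancel, and Lemma~\ref{lem:tr} yields
\[
H^+(u)\le(1-\theta)H(u)+O(\theta\delta)\,b(u)+\theta\bar\tau s^++\tfrac L2\norm m^2-(1-\theta)\Delta .
\]

It remains to bound the last two terms. Since $\hat b(p)\ge\tau(1-s)$,
\begin{align*}
\Delta&=\tfrac\tau2s^2+(1-s^+)\hat b(v^+)+s^+\hat b(p)-\tau\psi(s^+)\\
&\ge\tfrac12(1-s^+)\norm{\hat w}\norm{V^+-V}^2+\tfrac\tau2(s^+-s)^2 .
\end{align*}
In case (B), this gives $\frac L2\norm m^2=\frac L2\theta^2\norm{V^+-V}^2\le\Delta/2$, as required.

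In case (A), $\norm{V-P}\le2$ and $s\le\frac12$ give $\norm{\hat w}\ge\hat b(p)/2\ge\tau/4$. From $Z^+-Z=(1-s^+)(V^+-V)+(s^+-s)(P-V)$, we get
\[
\norm{Z^+-Z}^2\le2(1-s^+)\norm{V^+-V}^2+8(s^+-s)^2\le16\Delta/\tau .
\]
Now apply Lemma~\ref{lem:avg} to line 1, which averages $x,v,p$ in the chart at $x$, with the second chart at $y^+$. It gives $\norm e\le5G\cdot\theta a\cdot\theta(d(x,v)^2+s)\le\theta^2a$. Therefore
\[
\tfrac L2\norm m^2\le L\theta^2\norm{Z^+-Z}^2+L\norm e^2\le\Delta/2+\tau\theta^2a^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Closeness Persists]\label{lem:close}
Let $S$ be $\eta$-close to $u$ and assume (A). If $b^+(u)+\frac{\tau^+}2(s^+)^2\le\eta^2\tau^+$, then $S^+$ is $\eta$-close to $u$, and $d(x^+,y^+)\le28\theta\eta$.
\end{lemma}

\begin{proof}
We have $s^+\le\sqrt2\eta\le\frac12$, so $\norm{w^+}\ge b^+(p)/2\ge\tau^+/4$. By \eqref{eq:SI},
\[
d(y^+,v^+)^2\le\frac{b^+(u)}{\norm{w^+}}+\norm U\le4\eta^2+12\eta\le r^2 .
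\]
Proposition~\ref{prop:sup} now applies and gives $d(v^+,u)^2\le8\eta^2$. Hence $d(v^+,u)+s^+\le5\eta$, and $\norm m\le11\theta\eta+\theta(12\eta+5\eta)=28\theta\eta$. Finally, Lemma~\ref{lem:avg} applied to line 4 gives
\[
d(x^+,u)\le(1-\theta)6\eta+5\theta\eta+O(\theta\eta^2)\le6\eta .\qedhere
\]
\end{proof}

\paragraph*{Initial states} A \emph{contact} at $x$ is a pair $(w,v)$ with $w\ne0$, $v=\LMO(x,w)$ and $d(x,v)\le\beta$. Given a contact and $\tau>0$, we form the \emph{initial state} by setting $y=x$ and scaling $w$ so that $b(p)=\tau$. Then $s=0$, and $\norm w\le\tau/\rho$ by Proposition~\ref{prop:conv}(b). Consequently, for $u\in\cC$,
\begin{equation}\label{eq:init}
d(x,u)\le\beta,\ \ f(x)-f(u)\le\beta\tau\quad\Longrightarrow\quad S\text{ is $\eta$-close to $u$ and }H(u)\le3\beta\tau/\rho .
\end{equation}
Lemma~\ref{lem:test} in the appendix uses at most $\Xi$ calls to find a contact at $x$ or to certify $B(x,5\beta^3)\subset\cC$.

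\subsection{Global Convergence without a Gradient Bound}

\begin{proposition}[One Round]\label{prop:round}
Given $h>0$ and a contact at $x$, at most $\Xi(1+\sqrt{L/h})$ calls produce a point $x'\in\cC$ with the following property. For every $u\in\cC$ with $d(x,u)\le\beta$ and $f(x)-f(u)\le h$, we have $f(x')\le f(u)+\beta^5h$.
\end{proposition}

\begin{proof}
Start from the initial state with $\tau_0=h/\beta$. Run Algorithm~\ref{alg} with $\bar\tau=0$ and $\theta=\min\{\beta,\sqrt{\beta^5h/(32L)}\}$, so that $\tau_k=(1-\theta)^k\tau_0$. Stop at the first $n$ with $\tau_n\le\beta^5h$, and return the best of $x_0,\dots,x_n$. All iterates are feasible, (A) holds at each step, and $n\theta\le7\log(1/\beta)$. This gives the bound on the number of calls.

Fix $u$ as in the statement. If some $f(x_k)<f(u)$, we are done. Otherwise $b_k(u)+\frac{\tau_k}2s_k^2\le H_k(u)$ for all $k$. Put $E_k=H_k(u)/\tau_k$. As long as the states are $\eta$-close to $u$, \eqref{eq:desc} gives $E_{k+1}\le(1+O(\theta\eta))E_k+\theta^2$. With \eqref{eq:init} and $\beta=\eta^3$, we obtain
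\[
E_{k+1}\le e^{O(\eta)n\theta}\big(3\beta/\rho+n\theta^2\big)\le2\big(3\beta/\rho+7\beta\log(1/\beta)\big)\le\eta^2 .
\]
By Lemma~\ref{lem:close}, the next state is again $\eta$-close. By induction, $f(x_n)-f(u)\le\eta^2\tau_n\le\beta^5h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We maintain $x\in\cC$ and a number $h\ge f(x)-f^*$. By \eqref{eq:smooth}, we may start with $x=\LMO(p,-\nabla f(p))$ and $h=L/2$. For the analysis, let $u=\Exp_x(\beta^4\Log_xx^*)$. Then $d(x,u)\le\beta^4$, $f(x)-f(u)\le h$ and $f(u)-f^*\le(1-\beta^4)h$.

Apply Lemma~\ref{lem:test} at $x$. If it returns a contact, run Proposition~\ref{prop:round}.

Otherwise $B(x,5R)\subset\cC$ with $R=\beta^3$. Choose a unit vector $e\in T_x\M$, and set $o=\Exp_x(-(1-\beta)Re)$ and $\cC'=B(o,R)$. This ball contains $B(x,\beta R)$, and hence $u$. By Lemma~\ref{lem:ball}, $\cC'$ satisfies all our assumptions with $\alpha'=1/(4R)\ge1$ and the same $G$, and $v=\Exp_x(\beta Re)$ maximizes $\ip e{\Log_x\cdot}$ over $\cC'$. After normalizing $\alpha'$ to $1$, both $u$ and $v$ are within $\beta/4$ of $x$, and the smoothness constant is at most $L$. So Proposition~\ref{prop:round} applies to $\cC'$ with the contact $(e,v)$.

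In both cases we obtain $x'$ with $f(x')-f^*\le(1-\beta^4+\beta^5)h\le(1-\beta^4/2)h$. We replace $(x,h)$ by $(x',(1-\beta^4/2)h)$ and repeat until $h\le\eps$. Each round costs at most $\Xi\sqrt{L/h}$ calls. These bounds form a geometric series with sum at most $\Xi\sqrt{L/\eps}$.
\end{proof}

\subsection{Convergence near a Boundary Minimizer}

Let $x^*\in\partial\cC$, and let $\nu^*$ be a unit normal at $x^*$. If $\nabla f(x^*)\ne0$, then $-\nabla f(x^*)$ is normal, so $x^*\in\partial\cC$ automatically, and we take $\nu^*$ in its direction. Define $\ell(z)=-\ip{\nu^*}{\Log_{x^*}z}$. By Propositions~\ref{prop:ext} and~\ref{prop:conv}(b) and by convexity, for $z\in\cC$,
\begin{equation}\label{eq:ell}
d(z,x^*)^2\le\ell(z)\le d(z,x^*),\qquad\ell(p)\ge\rho,\qquad f(z)-f^*\ge\norm{\nabla f(x^*)}\,\ell(z).
\end{equation}

From now on, $H$ and $b$ without an argument are evaluated at $x^*$. We keep $\tau$ constant, so \eqref{eq:desc} contains the bias $\theta\tau s^+$. A step with $s^+>0$ also moves $x$ inward, which $\ell$ records. Subtracting a multiple of $\ell(x)$ from the potential will cancel the bias.

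\begin{proposition}[Boundary Phase]\label{prop:bd}
Let $\tau>0$ and $\eps'\ge0$ satisfy
\begin{equation}\label{eq:eb}
(40\tau/\rho)\,\ell\le f-f^*+\eps'\quad\text{on }\cC .
\end{equation}
Run Algorithm~\ref{alg} with $\bar\tau=\tau$ and $\theta=\min\{\beta,\sqrt{\tau/(32L)}\}$. Suppose that the first state is $\eta$-close to $x^*$ and that $\max\{H_0,\eps'\}\le\eta^2\tau/4$. Then, for all $k\ge1$, the state $S_k$ is $\eta$-close to $x^*$, $d(x_k,y_k)\le28\theta\eta$, and
\[
f(x_k)-f^*\le H_k\le2e^{-k\theta/3}H_0+\eps'/2 .
\]
\end{proposition}

\begin{proof}
Consider one step from an $\eta$-close state. Lemma~\ref{lem:avg}, applied to line 4 with the second chart at $x^*$, gives
\begin{align*}
\ell(x^+)\ge{}&(1-\theta)\ell(x)+\theta(1-s^+)\ell(v^+)+\theta s^+\rho\\
&-O(\eta)\big[\theta^2a^2+\theta(1-s^+)d(y^+,v^+)^2+\theta s^+\big].
\end{align*}
By \eqref{eq:ell}, $d(y^+,v^+)^2\le3(\theta^2a^2+\ell(x)+\ell(v^+))$. Absorbing the error terms, we get
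\begin{equation}\label{eq:depth}
\ell(x^+)\ge(1-2\theta)\ell(x)+\tfrac12\theta\rho s^+-\theta^2a^2 .
\end{equation}
Next, $\norm w\ge b(p)/2\ge\tau/4$, so Proposition~\ref{prop:sup} gives $d(v,x^*)^2\le8b/\tau$. Hence
\begin{equation}\label{eq:a}
a^2\le3\big(d(x,x^*)^2+d(v,x^*)^2+s^2\big)\le3\ell(x)+24H/\tau .
\end{equation}

Put $\Lambda=2\tau/\rho$ and $W=H-\Lambda\ell(x)$. Subtract $\Lambda$ times \eqref{eq:depth} from \eqref{eq:desc}. The terms in $s^+$ cancel. Using \eqref{eq:a} and $\theta\le\beta$, we find
\begin{align*}
W^+&\le(1-\theta+O(\theta\eta))H-(1-2\theta)\Lambda\ell(x)+(\Lambda+\tau)\theta^2a^2\\
&\le(1-\theta/2)H-(1-3\theta)\Lambda\ell(x)=(1-\theta/2)W+\tfrac52\theta\Lambda\ell(x).
\end{align*}
Condition \eqref{eq:eb} gives $20\Lambda\ell(x)\le H+\eps'$, that is, $\Lambda\ell(x)\le(W+\eps')/19$. Therefore
\[
W^+\le\big(1-\tfrac7{19}\theta\big)W+\tfrac7{19}\theta\cdot\tfrac5{14}\eps' .
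\]
If $S_0,\dots,S_{k-1}$ are $\eta$-close, it follows that $W_k\le e^{-k\theta/3}H_0+\frac5{14}\eps'$, and so
\[
H_k\le\frac{20W_k+\eps'}{19}\le2e^{-k\theta/3}H_0+\frac{\eps'}2\le\eta^2\tau .
\]
Since $f(x_k)\ge f^*$, Lemma~\ref{lem:close} applies and completes the induction.
\end{proof}

To enter this phase, it suffices to have a point $x$ with
\begin{equation}\label{eq:enter}
d(x,x^*)\le\beta^3\quad\text{and}\quad f(x)-f^*\le\beta\tau .
\end{equation}
Indeed, $x^*\in\partial\cC$ rules out $B(x,5\beta^3)\subset\cC$, so Lemma~\ref{lem:test} returns a contact. By \eqref{eq:init}, the initial state is $\eta$-close to $x^*$, with $H_0\le3\beta\tau/\rho\le\eta^2\tau/4$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $\eps\ge\beta^2\mu$, the claim follows from (i), because $\sqrt{L/\eps}\le\beta^{-1/2}(L^2/(\mu\eps))^{1/4}$. Otherwise, set
\[
\eps_j=4^{-j}\beta^2\mu,\qquad\tau_j=\rho\sqrt{\mu\eps_j}/40 .
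\]
The pair $(\tau_j,\eps_j)$ satisfies \eqref{eq:eb}, since $\sqrt{\mu\eps_j}\,t\le\frac\mu2t^2+\eps_j$ for all $t$. It also satisfies $4\eps_j\le\eta^2\tau_j/4$.

By (i), $\Xi\sqrt{L/\mu}$ calls give a point with error at most $\beta^6\mu/2$. This point satisfies \eqref{eq:enter} for $\tau_0$, and the initial state has $H\le3\beta\tau_0/\rho\le\eps_0$.

Stage $j$ starts from an $\eta$-close state with $H\le4\eps_j$. It takes $\lceil9/\theta_j\rceil$ steps of Proposition~\ref{prop:bd} with parameters $(\tau_j,\eps_j)$ and the corresponding step size $\theta_j$. It ends with $H\le(8e^{-3}+\frac12)\eps_j\le\eps_j$. We then halve $\tau$, which increases neither $s$ nor $H$. Since $28\theta_j\le28\sqrt2\,\theta_{j+1}\le40\theta_{j+1}$, the state is $\eta$-close for the new step size.

Stage $j$ costs at most $\Xi(L^2/(\mu\eps_j))^{1/4}$ calls. Summing up to the first $j$ with $\eps_j\le\eps$ proves the claim.
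\end{proof}

\subsection{Linear Convergence with an Absolute Constant}

Close to $x^*$, the vector $w$ tracks $-\nabla f$ and cannot become small. We can then drop the regularizer and use a step size that does not involve $G$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $c_*=\norm{\nabla f(x^*)}\ge c$, and note that $L\le\kappa c$. Define
\[
\theta=\frac1{2\sqrt\kappa},\qquad\delta_0=\frac{\eta^2}{\kappa^2},\qquad\delta_k^2=(1-\theta/2)^k\delta_0^2 .
\]

\emph{Initial phase.} By (i), $\Xi\sqrt\kappa$ calls give a point with error at most $\beta^6c$. By \eqref{eq:ell}, this point satisfies \eqref{eq:enter} for $\tau=\rho c/40$, and \eqref{eq:eb} holds for this $\tau$ with $\eps'=0$. The step size in Proposition~\ref{prop:bd} is at least $1/(\Xi\sqrt\kappa)$. So $\Xi\sqrt\kappa\log(2\kappa)$ further calls give $x_0$ with
\[
h:=f(x_0)-f^*\le c\,\delta_0^4/(2\kappa).
\]

\emph{Final phase.} Restart from $y_0=x_0$, $w_0=-\nabla f(x_0)$ and $\tau=0$. Run Algorithm~\ref{alg} with step size $\theta$ and $\bar\tau=0$. Write $\omega_k=\norm{w_k+\nabla f(y_k)}$. We prove by induction that
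\begin{equation}\label{eq:ind}
S_k\text{ is $\delta_k$-close to }x^*,\qquad H_k\le c\,\delta_k^2,\qquad\omega_k\le\eta c_* .
\end{equation}
We use the following consequence of Lemma~\ref{lem:grad} (with $y=x^*$) and \eqref{eq:G1}:
\begin{equation}\label{eq:gn}
d(z,x^*)\le30\delta_0\quad\Longrightarrow\quad\norm{\nabla f(z)}=(1+O(\kappa\delta_0))c_*=(1+O(\eta^2))c_* .
\end{equation}

For $k=0$, let $\Gamma=\ip{w_0}{\Log_{x_0}v_0}$. Convexity gives $H_0\le\Gamma$. Smoothness along the geodesic to $v_0$ gives $h\ge t\Gamma-Lt^2/2$ for $t\in[0,1]$. With $t=\delta_0^2/\kappa$, this yields $\Gamma\le c\delta_0^2$. By \eqref{eq:ell}, $d(x_0,x^*)\le\delta_0$. By \eqref{eq:SI} and \eqref{eq:gn}, $d(x_0,v_0)^2\le2\delta_0^2$. As $\omega_0=0$, \eqref{eq:ind} holds.

Assume \eqref{eq:ind} up to index $k$, and consider the next step. The points $y$, $y^+$ and $v$ are within $30\delta_k$ of $x^*$. By Lemma~\ref{lem:grad} and \eqref{eq:gn}, both $A_{y,v}^\top\nabla f(y)$ and $A_{y^+,v}^\top g$ are within $O(\kappa\delta_k)c_*$ of $\nabla f(v)$. Together with \eqref{eq:G1}, $\lambda=1+O(\delta_k)$ and $\omega_k\le c_*$, this gives
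\[
\norm{\hat w+g}\le\omega_k+O(\kappa\delta_k)c_*,\qquad\omega_{k+1}=(1-\theta)\norm{\hat w+g}.
\]
The same estimates hold at the earlier steps, and $\kappa\sum_j\delta_j\le4\kappa\delta_0/\theta\le8\eta^2$. Hence $\omega_{k+1}\le\norm{\hat w+g}\le\eta c_*$. By \eqref{eq:gn}, both $\norm{\hat w}$ and $\norm{w^+}$ are at least $c_*/2\ge2L\theta^2$.

Lemma~\ref{lem:tr} and the optimality of $v^+$ give
\[
\tfrac{c_*}4\norm{V-V^+}^2\le\ip{\hat w}{V-V^+}\le\ip{\hat w-w^+}{V-V^+}\le\theta\eta c_*\norm{V-V^+}.
\]
So $\norm{V-V^+}\le2\eta$. Thus (B) holds and $d(y^+,v^+)\le r$. Lemma~\ref{lem:desc} yields
\[
H_{k+1}\le(1-\theta+O(\theta\eta))H_k\le(1-\theta/2)H_k\le c\,\delta_{k+1}^2 .
\]
Now \eqref{eq:ell} gives $d(x^+,x^*)\le\delta_{k+1}$, and Proposition~\ref{prop:sup} gives $d(v^+,x^*)\le2\delta_{k+1}$. Finally, $\norm V\le d(x,v)\le11\delta_k$ and $\norm{V^+}\le14\delta_k$, so
\[
d(x^+,y^+)=\theta\norm{V^+-V}\le25\theta\delta_k\le40\theta\delta_{k+1}.
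\]
This proves \eqref{eq:ind}. In particular, $f(x_k)-f^*\le H_k\le c\,e^{-k/(4\sqrt\kappa)}$. Each step makes one call to each oracle, and undoing the normalization replaces $c$ by $c/\alpha$.
\end{proof}

\section{Example: A Matching Lower Bound}\label{sec:lower}

The leading term of Theorem~\ref{thm:main}(ii) is needed already on a Euclidean ball. The construction is the classical one \cite{NY,Nes04}, used on balls in \cite{CD}. We add one linear coordinate to keep the gradient away from zero.

\begin{proposition}[Optimality of the Leading Term]
Let $\kappa\ge1$ and $T\ge1$, and let $\cC$ be the unit ball of $\mathbb R^{3T+2}$, for which $\alpha=\frac12$. Put $c=1/\sqrt2$ and $L=\kappa\alpha c$. For every deterministic method making $T$ first-order calls, there is a convex $L$-smooth $f$ with $\norm{\nabla f}\ge c$ on which its output $x\in\cC$ satisfies
\[
f(x)-f^*\ge\frac{c}{12\alpha}\,e^{-7T/\sqrt\kappa}.
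\]
\end{proposition}

\begin{proof}
Let $n=2T$, and let $q\in(0,1)$ solve $L(1-q)^2=4q$. Then $\log(1/q)\le q^{-1/2}-q^{1/2}=2/\sqrt L$. Choose $\zeta>0$ so that $z_i^*=\zeta q^i$ satisfies $\sum_{i=1}^n(z_i^*)^2=\frac12$. For orthonormal $e_0,\dots,e_n$ and $z_i=\ip{e_i}x$, define
\[
f(x)=\frac L8\Big(z_1^2+\sum_{i=1}^{n-1}(z_i-z_{i+1})^2+(1-q)z_n^2-2\zeta z_1\Big)-cz_0 .
\]
This function is convex and $L$-smooth, and $\norm{\nabla f}\ge c$. The unit vector $x^*=ce_0+\sum_{i\ge1}z_i^*e_i$ satisfies $\nabla f(x^*)=-x^*$. Hence $f(x)-f(x^*)\ge\ip{x^*}{x^*-x}\ge\frac12\norm{x-x^*}^2$ on $\cC$.

The linear oracle reveals nothing about $f$. Choose $e_k$ after the $k$-th first-order query, orthogonal to all queries so far. Choose $e_{T+1},\dots,e_n$ orthogonal to all queries and to the output. This is consistent, because the $k$-th answer then involves only $e_0,\dots,e_k$. The output has $z_i=0$ for $i>T$, so
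\[
f(x)-f^*\ge\frac{q^{2T}}{4(1+q^{2T})}\ge\frac18e^{-4T/\sqrt L}.
\]
Substituting $L=\kappa/(2\sqrt2)$ and $c/\alpha=\sqrt2$ gives the claim.
\end{proof}

The exponent in Theorem~\ref{thm:main}(iii) is optimal as well. By \cite[Theorem 3.2]{Pok}, every method has error $\Omega(T^{-4})$ for a strongly convex quadratic over Euclidean strongly convex sets of fixed modulus and diameter. The minimizers of those instances lie on the boundary, and $G$ is bounded on them by \cite[Lemma 2.3]{Pok}.

\section{Conclusion}

The Riemannian scaling inequality is enough for global acceleration with a linear oracle. The dependence on $\kappa$ drops to $\sqrt\kappa$, and the cost of each further digit of accuracy does not depend on the curvature of the manifold.

Some questions remain. The factor $\Xi$ is a large power of $G$ that we have not optimized, so \eqref{eq:old} can be the better bound at moderate $\kappa$ and accuracy. We do not know whether $\Xi$ can be made absolute. Our method also needs the problem parameters as input, and part (iii) leaves out interior minimizers.

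{\small
\begin{thebibliography}{99}
\bibitem{ALLW} J.~Abernethy, K.~A.~Lai, K.~Y.~Levy, and J.-K.~Wang. Faster rates for convex-concave games. \emph{COLT}, 2018.
\bibitem{AS} K.~Ahn and S.~Sra. From Nesterov's estimate sequence to Riemannian acceleration. \emph{COLT}, 2020.
\bibitem{CD} Y.~Carmon and J.~C.~Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. \emph{NeurIPS}, 2018.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. \emph{COLT}, 2022.
\bibitem{DR} V.~F.~Demyanov and A.~M.~Rubinov. \emph{Approximate Methods in Optimization Problems}. Elsevier, 1970.
\bibitem{GH} D.~Garber and E.~Hazan. Faster rates for the Frank--Wolfe method over strongly-convex sets. \emph{ICML}, 2015.
\bibitem{GL} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
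\bibitem{Hal} J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta. Lower bounds for Frank--Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.
\bibitem{KY} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. \emph{ICML}, 2022.
\bibitem{LP} E.~S.~Levitin and B.~T.~Polyak. Constrained minimization methods. \emph{USSR Comput.\ Math.\ Math.\ Phys.}, 6(5), 1966.
\bibitem{MR} D.~Mart\'inez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. arXiv:2012.03618, 2020.
\bibitem{MP} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties. \emph{COLT}, 2023.
\bibitem{Mol} M.~Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.
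\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math.\ Program.}, 103, 2005.
\bibitem{Nov} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Pok} S.~Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
\bibitem{SMKAP} D.~Scieur, D.~Mart\'inez-Rubio, T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583, 2023.
\bibitem{Tse} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{Vial} J.-P.~Vial. Strong convexity of sets and functions. \emph{J.\ Math.\ Econom.}, 9, 1982.
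\bibitem{WA} J.-K.~Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.
\bibitem{WS} M.~Weber and S.~Sra. Riemannian optimization via Frank--Wolfe methods. \emph{Math.\ Program.}, 199, 2023.
\bibitem{ZS} H.~Zhang and S.~Sra. An estimate sequence for geodesically convex optimization. \emph{COLT}, 2018.
\end{thebibliography}}

\appendix
\section{Technical Lemmas}

\subsection{Finding a Contact}

The following test uses the perceptron argument \cite{Nov}.

\begin{lemma}[Contact or Inner Ball]\label{lem:test}
Given $x\in\cC$, at most $J=\lceil16/(\beta^4\rho^2)\rceil$ linear oracle calls either produce a contact at $x$ or certify that $B(x,5\beta^3)\subset\cC$.
\end{lemma}

\begin{proof}
Let $P=\Log_xp$ and $w_0=0$. For $j=0,\dots,J-1$, proceed as follows. If $w_j=0$, put $V_j=0$. Otherwise put $V_j=\Log_x\LMO(x,w_j)$, and stop if $\ip{w_j}{V_j}\le\beta^2\norm{w_j}$. In that event, \eqref{eq:SI} gives $\norm{V_j}\le\beta$, so we have a contact. If we do not stop, set $w_{j+1}=w_j-(V_j+\beta^2P)$.

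Suppose we never stop. Then $\ip{w_j}{V_j+\beta^2P}\ge0$, so $\norm{w_{j+1}}^2\le\norm{w_j}^2+4$. The mean $\bar V\in K_x$ of the $V_j$ therefore satisfies
\[
\norm{\bar V+\beta^2P}=\norm{w_J}/J\le2/\sqrt J\le\beta^2\rho/2 .
\]
By Proposition~\ref{prop:conv}(b), $K_x$ contains $(\bar V+\beta^2(P+\rho\xi))/(1+\beta^2)$ for all $\norm\xi\le1$. These points cover the ball of radius $\beta^2\rho/4\ge5\beta^3$ around $0$. Proposition~\ref{prop:conv}(a) concludes the proof.
\end{proof}

\subsection{Small Balls}

The next lemma is a version of \cite[Theorem 8.4]{SMKAP} in terms of $G$.

\begin{lemma}[Small Balls satisfy the Scaling Inequality]\label{lem:ball}
Let $0<R\le\eta$ and $B(o,4R)\subset\cC$. Then $\cC'=B(o,R)$ satisfies Assumption~\ref{ass:set} and \eqref{eq:SI} with $\alpha'=1/(4R)$, and $G$ is a distortion constant of $(\cC',\alpha')$ with center $o$.

For $y\in\cC'$, maximizing $\ip w{\Log_y\cdot}$ over $\cC'$ is a convex problem in $T_y\M$ that involves neither $f$ nor $\cC$. If $o=\Exp_y(-te)$ with $\norm e=1$ and $0\le t\le R$, its solution for $w=e$ is $\Exp_y((R-t)e)$.
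\end{lemma}

\begin{proof}
Fix $y\in\cC'$. For $\norm\xi\le3R$, put $F(\xi)=\Log_o\Exp_y\xi$ and $\Phi=\frac12\norm F^2$. At $z=\Exp_y\xi$, we have $dF=A_{o,z}A_{y,z}^{-1}$, whose singular values are $1+O(R)$ by \eqref{eq:G1}. With $z'=\Exp_y\xi'$,
\[
F(\xi')-F(\xi)-dF(\xi'-\xi)=A_{o,z}\big(D_o(z,z')-D_y(z,z')\big).
\]
So $d^2F=O(R)$ by \eqref{eq:G2}, and $\nabla^2\Phi=I+O(R)\succeq\frac34I$. The set $\Log_y\cC'=\{\Phi\le R^2/2\}$ is thus convex, contains $0$, and lies in $\{\norm\xi\le2R\}$. In particular, $\cC'$ inherits Assumption~\ref{ass:set}.

A point $V$ maximizes $\ip w\cdot$ over this set, for $w\ne0$, exactly when $\Phi(V)=R^2/2$ and $w$ is a positive multiple of $\nabla\Phi(V)$. In that case $\norm{\nabla\Phi(V)}\le\frac32R$, and
\[
0\ge\Phi(0)-\Phi(V)\ge-\ip{\nabla\Phi(V)}V+\tfrac38\norm V^2 .
\]
This gives $\ip wV\ge\norm w\norm V^2/(4R)$, which is \eqref{eq:SI}. Conditions \eqref{eq:G1} and \eqref{eq:G2} persist because $\alpha'\ge1$, and the ball condition holds because $1/(\alpha'G)\le R$. For the last claim, the Gauss lemma gives $\nabla\Phi((R-t)e)=Re$.
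\end{proof}

\subsection{Comparing Gradients}

\begin{lemma}[Gradients at Nearby Points]\label{lem:grad}
If $y,v\in\cC$ and $t=d(y,v)\le r$, then
\[
\norm{A_{y,v}^\top\nabla f(y)-\nabla f(v)}=O(t)\,\big(L+\norm{\nabla f(y)}\big).
\]
\end{lemma}

\begin{proof}
Assume $t>0$. Let $\xi\in\Log_v\cC$ and $u=\Exp_v(t\xi)\in\cC$, so that $d(u,v)\le t$ and $d(u,y)\le2t$. Applying \eqref{eq:smooth} to the pairs $(y,u)$, $(y,v)$ and $(v,u)$ gives
\[
\big|\ip{A_{y,v}^\top\nabla f(y)}{D_y(v,u)}-t\ip{\nabla f(v)}\xi\big|\le3Lt^2 .
\]
By \eqref{eq:G2}, $\norm{D_y(v,u)-t\xi}\le Gt^3$. Hence
\[
\big|\ip{A_{y,v}^\top\nabla f(y)-\nabla f(v)}\xi\big|\le3Lt+2Gt^2\norm{\nabla f(y)} .
\]
This bound extends to all $\xi\in K_v$. By Proposition~\ref{prop:conv}(b), $K_v$ contains a ball of radius $\rho$, so the norm in the statement is at most $1/\rho$ times the right-hand side.
\end{proof}

\end{document}
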